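# Signed Gauss Quadrature Via Linear Programming, and an Erdős–Turán Theorem for Almost Everywhere Nonzero Complex Weights

Claude

*Autonomous unpublished manuscript*

**Abstract** Gauss quadrature integrates the polynomials of degree less than $n$ with $n/2$ real nodes, but it requires a nonnegative measure. For a signed measure, Ryu and Boyd suggested matching the moments with a measure of least total variation. We show that this linear program (LP) gives a stable quadrature with $(1/2+o(1))n$ nodes for every signed measure on a compact interval whose density is nonzero almost everywhere, however often it changes sign. The count is asymptotically optimal, and among measures of full support no weaker condition on the null sets suffices. We use these quadratures to extend the Erdős–Turán theorem to complex measures with almost everywhere nonzero density, on an interval or on a finite system of arcs with Stahl's symmetry property. The zeros of the orthogonal polynomials follow the equilibrium measure, and the diagonal Padé approximants converge in capacity. No regularity of the argument of the measure is assumed.

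**Keywords** Gauss quadrature · Signed measures · Linear programming · Padé approximation

**Mathematics Subject Classification** 65D32 · 90C34 · 42C05 · 41A21

## 1 Gauss Quadrature

We begin with the classical theory and the way it fails without positivity. Let $\Omega=[-1,1]$, let $q$ be a finite Borel measure on $\Omega$, and write $q(f)=\int f\,dq$. A *quadrature* is a measure $\mu=\sum_{j=1}^N w_j\delta_{x_j}$ with distinct nodes and nonzero weights. It has *order* $n$ if

$$\mu(x^i)=q(x^i),\qquad i=0,\dots,n-1.$$

Throughout, $n$ is even. A sequence of quadratures with nodes in $\Omega$ is *stable* if the norms $\|\mu\|=\sum_j|w_j|$ are bounded. If the orders tend to infinity, stability is equivalent to convergence for every continuous integrand.

When $q\ge0$ has infinite support, the Gauss quadrature of order $n=2k$ has $k$ nodes in $\Omega$ and positive weights. Its nodes are the zeros of the polynomial $Q_k$ defined by

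$$Q_k\ne0,\qquad \deg Q_k\le k,\qquad q(x^iQ_k)=0,\quad i=0,\dots,k-1. \tag{1}$$

By the *density* of a measure we mean the density of its absolutely continuous part. Erdős and Turán [5] showed that if the density is positive almost everywhere, then the nodes are asymptotically distributed according to

$$d\omega=\frac{dx}{\pi\sqrt{1-x^2}}.$$

When $q$ changes sign, a Gauss quadrature need not exist: for $dq=x\,dx$, no quadrature of order 2 has one node. When it exists, its nodes need not be near $\Omega$. Stahl [16] gave a weight with two sign changes for which the zeros of the $Q_k$ cluster at every point of the plane. Nor is there a bound near $n/2$ for the number of real nodes at a fixed order, since binary forms have every typical real rank from about half the degree up to the degree [2].

If $q$ has finitely many sign changes, one can place nodes at them and reduce to a nonnegative weight; see [20,21] for work on such weights. For a general $q$, one can apply Gauss quadrature to the positive and negative parts separately. This is stable, but it uses $n$ nodes and gives up Gauss's factor of two.

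## 2 Signed Gauss Quadrature Via Linear Programming

Ryu and Boyd [15] obtain Gauss quadrature from an LP over nonnegative measures. They close by proposing the total variation norm as the objective for signed measures. For real $q$ this is the problem

$$\begin{array}{ll}\text{minimize}&\|\mu\|\\ \text{subject to}&\mu(x^i)=q(x^i),\quad i=0,\dots,n-1,\end{array} \tag{2}$$

where the variable $\mu$ is a signed measure on $\Omega$. Its dual is

$$\begin{array}{ll}\text{maximize}&q(p)\\ \text{subject to}&\deg p<n,\quad -1\le p\le1\text{ on }\Omega.\end{array} \tag{3}$$

The structure of this pair is classical [14, Ch. 2]. By the Hahn–Banach and Riesz theorems, both optima are attained and are equal. For any solutions $\mu$ and $p$, we therefore have $p=1$ on the support of $\mu^+$ and $p=-1$ on the support of $\mu^-$.

If (3) has a nonconstant solution, then $|p|=1$ at no more than $n$ points of $\Omega$. The solution of (2) is then unique and is a quadrature. Otherwise the solutions of (2) all have one sign, and we select their common Gauss quadrature, which has at most $n/2$ nodes.

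In either case we call the result the *signed Gauss quadrature* $\mu_n$. We write $N_n$ for its number of nodes and $A_n$ for the number of sign changes in its weights, read from left to right. For $q\ge0$ it is the usual Gauss quadrature. Since $q$ is feasible, $\|\mu_n\|\le\|q\|$, so the sequence is always stable.

General LP theory gives only $N_n\le n$. Our first result is that the factor of two comes back.

**Theorem 1** *Let $q$ be a finite real measure on $\Omega$ whose density is nonzero almost everywhere. As $n\to\infty$, the following hold.*

*(a) $N_n=(1/2+o(1))n$ and $A_n=o(n)$. Every quadrature of order $n$ for $q$, even with complex nodes and weights, has at least $(1/2-o(1))n$ nodes.*

*(b) The nodes of $\mu_n$ satisfy $N_n^{-1}\sum_j\delta_{x_j}\to\omega$ weakly.*

*(c) For every real continuous function $W$, the weights of $\mu_n$ satisfy*

$$\limsup_{n\to\infty}\ \sum_j\Big|w_j-\frac{W(x_j)}{N_n}\Big|\le\|q-W\omega\|.$$

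In particular, if $dq=\rho\,dx$ with $\rho$ continuous and nonzero almost everywhere, the weights are $\pi(1-x_j^2)^{1/2}\rho(x_j)/N_n$ up to a total error that tends to zero. This is the familiar formula for Gauss weights, now with signs.

The reason for (a) is visible in the dual problem. Two neighboring nodes of equal sign force a critical point of $p$ between them, so nodes in excess of $n/2$ require sign changes. At each sign change $p$ must travel between $-1$ and $1$, and Bernstein's inequality limits its speed. But optimality forces $|p|$ to be close to 1 on most of $\Omega$.

The next theorem gives the exact price of a vanishing density. A property is *generic* if it holds on a countable intersection of dense open sets.

**Theorem 2** *(a) Let $q$ be any finite real measure on $\Omega$, and let $E$ be the set where its density is nonzero. Then*

$$\frac{\omega(E)}2\le\liminf\frac{N_n}n\le\limsup\frac{N_n}n\le1-\frac{\omega(E)}2.$$

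*(b) Let $\sigma\ge0$ be a finite measure with support $\Omega$, and let $E$ be the set where its density is positive. For generic real $h\in L^1(\sigma)$, the measure $q=h\sigma$ has the same null sets as $\sigma$, and every stable sequence of quadratures for $q$, of orders $n=2,4,\dots$ and with $N'_n$ nodes, satisfies*

$$\limsup\frac{N_n'}n\ge1-\frac{\omega(E)}2.$$

So no stable method can improve on the guarantee in (a) for any such class of measures.

## 3 Extensions to Complex Measures

We now return to the polynomials (1). They exist for every complex measure $q$ with compact support, though they need not be unique. Their zeros are the nodes of the classical Gauss quadrature when it exists. They are also the denominators of the diagonal Padé approximants

$$R_k(z)=\frac1{Q_k(z)}\int\frac{Q_k(z)-Q_k(x)}{z-x}\,dq(x)\qquad\text{to}\qquad \hat q(z)=\int\frac{dq(x)}{z-x}.$$

Let $\Gamma\subset\mathbf C$ be a finite union of compact Jordan arcs with connected complement. Let $g$ be the Green function of the complement with pole at infinity, extended by zero to $\Gamma$, and let $\omega_\Gamma$ be the equilibrium measure. We call $\Gamma$ an *S-contour* if every point of $\Gamma$ outside a finite set $\Gamma_0\subset\Gamma$ equals $\gamma(0)$ for a conformal map $\gamma$ of the disk $|t|<2$ with

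$$\gamma^{-1}(\Gamma)=(-2,2),\qquad g(\gamma(\bar t))=g(\gamma(t)). \tag{4}$$

This is Stahl's symmetry property: the arcs are analytic, and the normal derivatives of $g$ on their two sides agree. Finite unions of real intervals are S-contours, and $\omega_\Omega=\omega$. So are the cuts of minimal capacity for functions with finitely many branch points [19].

**Theorem 3** *Let $q$ be a finite complex measure on an S-contour $\Gamma$ whose density with respect to arclength is nonzero almost everywhere. For any polynomials $Q_k$ satisfying (1), with zeros counted by multiplicity,*

$$\frac1k\sum_{Q_k(z)=0}\delta_z\to\omega_\Gamma\quad\text{weakly}.$$

*Moreover, for every compact $K\subset\mathbf C\setminus\Gamma$ and every $\varepsilon>0$,*

$$\operatorname{cap}\big\{z\in K:\ |\hat q(z)-R_k(z)|>e^{-k(2g(z)-\varepsilon)}\big\}\to0.$$

The earlier results that we know all restrict the argument of $q$. Nuttall and Singh [12] treat smooth nonvanishing weights. Stahl [18,19] and Gonchar and Rakhmanov [6] treat weights that are jumps of analytic functions off a set of capacity zero. On an interval, Magnus [11] requires a positive weight times a continuous nonvanishing function, and Baratchart, Küstner, and Totik [1] require an argument of bounded variation.

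These works go further than ours in other directions, such as uniform convergence, external fields, nonintegrable jumps, and thinner measures. The point of Theorem 3 is that the argument is only measurable. To our knowledge it is new even for weights with values $\pm1$ on $[-1,1]$.

Stahl [17] showed that the classical asymptotics can fail for general nonpositive measures. On the interval, our hypothesis is the weakest possible condition on null sets.

**Theorem 4** *Let $\sigma$ and $E$ be as in Theorem 2(b), with $\omega(E)<1$. For generic real $h\in L^1(\sigma)$, there is a sequence of $k$ along which the polynomial $Q_k$ of $h\sigma$ is unique up to scale and has at least $(1-\omega(E)-o(1))k$ zeros in $|z|>2$.*

The LP enters the proof of Theorem 3 as follows. On a small arc, a polynomial multiple of $q$ is close in norm to a positive measure. The associated signed Gauss quadrature has few negative weights, so we recover positivity on polynomials that vanish at those few nodes. The vanishing factor plays the role of a definitizing polynomial in the indefinite moment problem of Krein and Langer [10]. We then test orthogonality against a reflected polynomial, an idea due to Stahl, using a pseudoanalytic extension in the sense of Dyn'kin [4].

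## 4 Numerical Methods

Problem (3) is a semidefinite program. By the Markov–Lukács theorem, its constraints hold exactly when each of $1\pm p$ has the form $(1+x)s_1+(1-x)s_2$, with $s_1,s_2$ sums of squares of degree at most $n-2$. This gives four semidefinite blocks of size $n/2$, and the only data are the $n$ moments.

If $p$ is nonconstant, the nodes lie among the points where $|p|=1$, and the weights solve a linear system. If $p=\pm1$, the classical algorithm [7] applies. These are standard techniques, and we report no experiments.

## 5 Examples

The proof of Theorem 1 is quantitative. Write $q=s|q|$ with $s=\pm1$, and let $p$ solve (3). Then

$$e_n:=\|q\|-\|\mu_n\|=\int(1-sp)\,d|q|,$$

and any feasible polynomial in place of $p$ gives an upper bound. We use the Jackson mean of $s$ (Theorem 5(c)), together with Lemma 1 of the appendix.

### 5.1 Stahl's Weight

Let $dq=(x-a)(x-b)\,d\omega$ with $-1<a<b<1$. This family contains the example of [16]. The Jackson mean gives $e_n=O(n^{-2})$, because the weight vanishes linearly at the jumps of $s$.

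By Lemma 1, the set $S=\{|p|\le1/2\}$ has $\omega(S)\ge A_n/(3n)$. Since the zeros of the weight are simple, $e_n\ge|q|(S)/2\ge c\,\omega(S)^2$ for some $c>0$. Hence $A_n=O(1)$ and $N_n\le n/2+O(1)$. A bounded number of extra nodes thus gives a stable rule with all nodes in $\Omega$.

### 5.2 Rough Sign Patterns

Let $q=W\omega$ with $0<c\le|W|\le C$. Lemma 1 with $\Psi(y)=1-|y|$ gives $A_n\le3ne_n/c$. If $s(\cos\theta)$ has $L^1$ modulus of continuity $O(t^\alpha)$, with $0<\alpha\le1$, then $e_n=O(n^{-\alpha})$ and

$$N_n\le n/2+O(n^{1-\alpha}).$$

With no assumption on $s$ we still have $N_n=(1/2+o(1))n$, even if $W$ takes both signs on sets of positive measure in every interval.

## 6 Conclusion and Extensions

For measures whose density is nonzero almost everywhere, positivity is not needed for the asymptotic node count of Gauss quadrature, for the distribution of its nodes, or for convergence in capacity of Padé approximants.

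Our results are one-dimensional. We have not determined the node count of the total variation LP in several variables. We also have not treated varying weights, which would be needed for multipoint Padé approximation and best rational approximation.

## Appendix 1: Notation

We write $\|\nu\|$ for the total variation of a measure, $\|f\|_K$ for the supremum norm on $K$, and $\|\cdot\|_*$ for the nuclear norm of a matrix. The Chebyshev polynomials are $T_m$.

Let $\phi(x)=(1,\sqrt2T_1(x),\dots,\sqrt2T_{k-1}(x))^T$, and define

$$H_k(\nu)=\int\phi\phi^T\,d\nu.$$

Then $H_k(\omega)=I$. On $\Omega$ we have $|\phi|^2\le2k$, and $|\phi|^2/k\to1$ locally uniformly in $(-1,1)$. In particular, for a measure $\nu$ on $\Omega$,

$$\|H_k(\nu)\|_*\le2k\|\nu\|. \tag{5}$$

If $0\preceq M\preceq I$, then for every matrix $R$,

$$\operatorname{tr}M\le\operatorname{rank}R+\|M-R\|_*. \tag{6}$$

Indeed, if $\Pi$ is the orthogonal projection onto the range of $R$, then $\operatorname{tr}M=\operatorname{tr}\Pi M+\operatorname{tr}(I-\Pi)(M-R)$.

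## Appendix 2: Miscellaneous Theorems

**Theorem 5** [3] *(a) (Bernstein–Szegő) A real trigonometric polynomial $T$ of degree at most $n$ with $|T|\le1$ satisfies $|T'|\le n\sqrt{1-T^2}$.*

*(b) (Bernstein) A function analytic and bounded by $M$ in $|t|<2$ is within $M3^{-m}$ on $\Omega$ of a polynomial of degree at most $m$.*

*(c) (Jackson) There are even nonnegative trigonometric polynomials $J_n$ of degree less than $n$ with $\int_{-\pi}^\pi J_n=1$ and $\int_{-\pi}^\pi|t|^jJ_n=O(n^{-j})$ for $j=1,2$. In particular, a smooth function on $\Omega$ is within $O(n^{-2})$ of a polynomial of degree less than $n$.*

The Jackson mean of a function $s$ is the polynomial obtained by convolving $s(\cos\theta)$ with $J_n$.

**Theorem 6** [13, Chs. 3–5] *Let $\Gamma$ be a finite union of compact Jordan arcs with connected complement.*

*(a) The function $g$ is continuous and vanishes exactly on $\Gamma$. It satisfies $g\le C\operatorname{dist}(\cdot,\Gamma)^{1/2}$ and $\Delta g=2\pi\omega_\Gamma$.*

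*(b) (Bernstein–Walsh) Every polynomial $f$ satisfies $|f|\le\|f\|_\Gamma\, e^{g\deg f}$ on $\mathbf C$.*

*(c) If $f$ is monic of degree $m\ge1$, then $\operatorname{cap}\{|f|\le r^m\}=r$.*

**Theorem 7** [8, Theorem 4.1.9] *Let $v_k$ be subharmonic on $\mathbf C$ and locally uniformly bounded above. Unless $v_k\to-\infty$ locally uniformly, a subsequence converges in $L^1_{\rm loc}$ to a subharmonic function $v$. Along it, $\limsup\sup_Kv_k\le\sup_Kv$ for every compact $K$.*

## Appendix 3: Proof of Main Results

### Appendix 3.1: Proof of Theorems 1 and 2(a)

Let $p_n$ be a solution of (3), chosen nonconstant if possible.

**Lemma 1** *For every real measure $q$ on $\Omega$ we have $2N_n\le n+A_n+1$. Moreover, for every bounded Borel function $\Psi\ge0$ on $\Omega$,*

$$\omega(\Psi\circ p_n)\ge\frac{A_n}n\,\omega(\Psi).$$

*Proof* If $p_n$ is constant, then $A_n=0$ and $N_n\le n/2$. Assume it is not. The derivative $p_n'$ vanishes at each interior node. By Rolle's theorem it also vanishes strictly between neighboring nodes of equal sign. Hence $(N_n-2)+(N_n-1-A_n)\le n-2$, which is the first claim.

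Put $T(\theta)=p_n(\cos\theta)$. Neighboring nodes of opposite sign bound an interval $J\subset[0,\pi]$ that $T$ maps onto $[-1,1]$. By Theorem 5(a),

$$\int_J\Psi(T)\,\frac{d\theta}\pi\ge\frac1n\int_J\frac{\Psi(T)|T'|}{\pi\sqrt{1-T^2}}\,d\theta\ge\frac{\omega(\Psi)}n.$$

There are $A_n$ such intervals, with disjoint interiors. □

The lower bound uses a matrix approximation argument familiar from the spectral theory of Toeplitz matrices [22].

**Lemma 2** *Let $q$ be real, let $E$ be the set where its density is nonzero, and let $V\subset\Omega$ be relatively open. A stable sequence of quadratures $\nu_n$ for $q$, of orders at least $n-1$, has at least $(\omega(E\cap V)/2-o(1))n$ nodes in $V$.*

*Proof* Fix $\varepsilon>0$. The measure $1_{E\cap V}\omega$ is absolutely continuous with respect to $|q|$. So there is a real continuous $\psi$, vanishing outside $V$, with $\|\psi q-1_{E\cap V}\omega\|\le\varepsilon$. Choose a polynomial $P$ with $\|P-\psi\|_\Omega\le\varepsilon$, and let $k=n/2-\deg P-1$. Then $H_k(P\nu_n)=H_k(Pq)$, and (5) gives

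$$\|H_k(\psi\nu_n)-H_k(1_{E\cap V}\omega)\|_*\le2k\varepsilon\,(1+\|q\|+\|\nu_n\|). \tag{7}$$

The rank of the first matrix is at most the number of nodes in $V$. The second lies between $0$ and $I$ and has trace $(\omega(E\cap V)+o(1))k$. Apply (6), and let $\varepsilon\to0$. □

*Proof of Theorem 2(a)* The lower bound is Lemma 2 with $V=\Omega$.

For the upper bound, Weierstrass's theorem gives $q(p_n)\to\|q\|$, and so $\int(1-|p_n|)\,d|q|\to0$. Thus $|p_n|\to1$ in $\omega$-measure on $E$. For $0<\tau<1$, Lemma 1 with $\Psi=1_{[-\tau,\tau]}$ gives

$$\frac{A_n}n\,\omega([-\tau,\tau])\le\omega(\{|p_n|\le\tau\})\le1-\omega(E)+o(1).$$

Letting $\tau\to1$, we get $\limsup A_n/n\le1-\omega(E)$. Now use $2N_n\le n+A_n+1$. □

*Proof of Theorem 1* Here $\omega(E)=1$, so we have just shown that $N_n/n\to1/2$ and $A_n=o(n)$.

Consider any quadrature of order $n$ with $N$ complex nodes. Choose a polynomial $P$ with $\|Pq-\omega\|\le\varepsilon$, and let $k=n/2-\deg P-1$. Then $H_k(Pq)$ has rank at most $N$, so (5) and (6) give $N\ge(1-2\varepsilon)k$. This proves (a).

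By Lemma 2, the fraction of nodes of $\mu_n$ in any open set $V$ has lower limit at least $\omega(V)$. This proves (b).

For (c), note that $\mu_n\to q$ weakly. Every weak limit point of $|\mu_n|$ dominates $|q|$ and has mass at most $\|q\|$, so $|\mu_n|\to|q|$ weakly as well.

Take $\psi$ and $k$ from the proof of Lemma 2 with $V=\Omega$, and set $a_j=\psi(x_j)w_j$. In this paragraph $n$ is large, and implied constants depend only on $\|q\|$. We have $\sum_ja_j^-\to\|(\psi q)^-\|\le\varepsilon$. Hence (5) and (7) show that

$$S=\sum_ja_j^+\phi(x_j)\phi(x_j)^T\qquad\text{satisfies}\qquad\|S-I\|_*=O(\varepsilon k).$$

Let $b_j=a_j^+|\phi(x_j)|^2$ and $J=\{j:b_j>1\}$. Let $\Pi$ project orthogonally onto the span of the $\phi(x_j)$ with $j\in J$. Then

$$\sum_{j\in J}b_j\le\operatorname{tr}\Pi S\le|J|+O(\varepsilon k),$$

so $\sum_j(b_j-1)^+=O(\varepsilon k)$. Also $\sum_j(b_j-1)=\operatorname{tr}S-N_n=O(\varepsilon k)$. Together these give $\sum_j|b_j-1|=O(\varepsilon k)$. Now $|\phi|^2/k\to1$ boundedly and locally uniformly in $(-1,1)$, and $|\psi q|$ has mass at most $\varepsilon$ on $\{\pm1\}$. Therefore

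$$\sum_j|a_j-1/N_n|=O(\varepsilon).$$

Finally,

$$\sum_j\Big|w_j-\frac{W(x_j)}{N_n}\Big|\le|\mu_n|\big(|1-W\psi|\big)+\|W\|_\Omega\sum_j|a_j-1/N_n|.$$

The first term on the right tends to $\|q-W\psi q\|\le\|q-W\omega\|+\varepsilon\|W\|_\Omega$. Let $\varepsilon\to0$. □

### Appendix 3.2: Proof of Theorem 3

**Lemma 3** *Let $u$ be a real measure on $\Omega$ with $\|u-\omega\|\le\varepsilon<1$. Its signed Gauss quadrature of order $n$ has at most $2\varepsilon n+1/2$ negative weights.*

*Proof* The constant 1 is feasible in (3), so $u(1-p_n)\le0$. Hence $\omega(1-p_n)\le2\varepsilon$. Lemma 1 with $\Psi(y)=1-y$ gives $A_n\le2\varepsilon n$, and so $N_n\le n/2+\varepsilon n+1/2$.

Let $k=n/2$. By (5), $\|H_k(u)-I\|_*\le\varepsilon n$, so $H_k(u)$ has at least $k-\varepsilon n$ positive eigenvalues. Since $H_k(u)=\sum_jw_j\phi(x_j)\phi(x_j)^T$, at least that many weights are positive. Subtract this from the bound on $N_n$. □

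**Lemma 4** *For each $\kappa>0$ there is $\eta>0$, depending only on $\kappa$ and $\Gamma$, such that*

$$\|QD\|_\Gamma\ge e^{-\kappa k}\|Q\|_\Gamma\|D\|_\Gamma$$

*for all polynomials with $\deg Q\le k$ and $\deg D\le\eta k$.*

*Proof* Choose $r>0$ such that $g\le\kappa/4$ within distance $r$ of $\Gamma$. Let $a\in\Gamma$ maximize $|Q|$, and take means over the circle $|z-a|=r$.

The mean of $\log|Q|$ is at least $\log\|Q\|_\Gamma$. The mean of $\log|z-b|$ equals $\log\max(r,|a-b|)$, which is at least $\log\|z-b\|_\Gamma-\Lambda$, where $\Lambda=\log(1+\operatorname{diam}\Gamma/r)$. So the mean of $\log|D|$ is at least $\log\|D\|_\Gamma-\eta k\Lambda$. For $\eta\le1$, Theorem 6(b) bounds the mean of $\log|QD|$ by $\log\|QD\|_\Gamma+\kappa k/2$. It suffices to take $\eta\le\min(1,\kappa/(2\Lambda))$. □

*Proof of Theorem 3* Normalize $\|Q_k\|_\Gamma=1$, and put $v_k=k^{-1}\log|Q_k|$, so that $v_k\le g$. We claim that

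$$v_k\to g\quad\text{in }L^1_{\rm loc}(\mathbf C). \tag{8}$$

Suppose not. By Theorem 7, a subsequence converges to a subharmonic $v\le g$ that differs from $g$ on a set of positive area. The complement of $\Gamma$ is connected and $\Gamma$ has zero area, so the maximum principle gives $v<g$ everywhere off $\Gamma$. By Theorem 7 again, there is $\delta\in(0,1/2)$ such that

$$|Q_k|\le e^{(1-2\delta)k}\quad\text{on }\{g=1\}$$

for all large $k$ in the subsequence. We consider only such $k$, and all constants below are independent of $k$. We will bound one integral from below by $c/k$ and from above by $O(k^{-2})$.

*Step 1: Multipliers of small degree.* Take $\eta\le\delta/2$ from Lemma 4 with $\kappa=\delta/2$. Let $D\ne0$ have degree at most $\eta k$, and put $f=Q_kD/\|Q_kD\|_\Gamma$. By Lemma 4 and Theorem 6(b), $|f|\le e^{(1-\delta)k}$ on $\{g=1\}$. The maximum principle on $\{0<g<1\}$ gives

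$$|f|\le e^{(1-\delta)kg}\quad\text{on }\{g\le1\}. \tag{9}$$

*Step 2: Choice of $D$.* We may assume that $b=|\Gamma_0|\ge1$. We give $D$ a zero of order $m=\lfloor\eta k/(2b)\rfloor$ at each point of $\Gamma_0$.

Choose $r_0$ such that $g<1$ within distance $r_0$ of $\Gamma$, and let $r_1=r_0e^{-4b/\eta}$. By (9) and the Schwarz lemma, for $a\in\Gamma_0$ and large $k$,

$$|f(z)|\le e^k(|z-a|/r_0)^m<1\qquad\text{when }|z-a|<r_1.$$

So, whatever other zeros $D$ has, $|f|$ attains its maximum over $\Gamma$ on the fixed compact set $\Gamma_1=\{z\in\Gamma:\operatorname{dist}(z,\Gamma_0)\ge r_1\}$.

Cover $\Gamma_1$ by sets $\gamma_i((-1/4,1/4))$, $i=1,\dots,L$, where each $\gamma_i$ satisfies (4) and has image in $\{g<1\}$. Let $q_i$ be the pullback to $\Omega$ of the restriction of $q$ to $\gamma_i(\Omega)$. Its density is nonzero almost everywhere, so $\omega\ll|q_i|$. Polynomials are dense in $L^1(|q_i|)$, so there is a complex polynomial $P_i$ with

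$$\|P_iq_i-2\omega\|\le\varepsilon:=\eta/(20L).$$

The real measure $u_i=\operatorname{Re}(P_iq_i)-\omega$ satisfies $\|u_i-\omega\|\le\varepsilon$. Let $\nu_i$ be its signed Gauss quadrature of order $4k$. For each $i$ and each node $t$ of $\nu_i$ with negative weight, we give $D$ a zero at $\gamma_i(t)$. By Lemma 3, for large $k$,

$$\deg D\le\eta k/2+L(8\varepsilon k+1/2)\le\eta k.$$

This defines $D$ and $f$. Choose $i$ and $t_0\in(-1/4,1/4)$ with $|f(\gamma_i(t_0))|=1$, and put

$$F=f\circ\gamma_i,\qquad F^*(t)=\overline{F(\bar t)},\qquad G=g\circ\gamma_i.$$

By (4) and (9),

$$|F|,\ |F^*|\le e^{(1-\delta)kG}\le e^k\quad\text{for }|t|<2. \tag{10}$$

Write $y=\operatorname{Im}t$. The function $G$ is positive and harmonic in each half disk and vanishes on the diameter. Reflection and Hopf's lemma give $c|y|\le G(t)\le C|y|$ for $|t|\le1$. Also $\operatorname{dist}(\gamma_i(t),\Gamma)\ge c|y|$ there.

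Fix a smooth $\chi$ with $0\le\chi\le1$, supported in $(-3/4,3/4)$ and equal to 1 on $[-1/2,1/2]$. The integral we estimate is

$$X=\int_\Omega\chi|F|^2P_i\,dq_i.$$

*Step 3: Lower bound.* On $\Omega$ we have $|F|^2=FF^*\le1$. By (10) and Theorem 5(b), this function is within $(e/3)^{2k}$ of a polynomial of degree at most $2k$. By Theorem 5(c), $\chi|F|^2$ is therefore within $O(k^{-2})$ of a polynomial of degree less than $4k$. Since $\|\nu_i\|\le\|u_i\|\le2$,

$$u_i(\chi|F|^2)\ge\nu_i(\chi|F|^2)-O(k^{-2}).$$

The first term on the right is nonnegative, because $F$ vanishes at every node with negative weight. Hence $\operatorname{Re}X\ge\omega(\chi|F|^2)-O(k^{-2})$.

Cauchy's estimate on disks of radius $1/k$, with (10), gives $|F'|=O(k)$ on $[-1/2,1/2]$. So $|F|\ge1/2$ on an interval of length comparable to $1/k$ about $t_0$. For large $k$ we conclude that

$$\operatorname{Re}X\ge c/k,\qquad c>0. \tag{11}$$

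*Step 4: Upper bound.* Let

$$Y(z)=\int\frac{f(x)\,dq(x)}{z-x},\qquad\text{so that}\qquad|Y(z)|\le\frac{\|q\|}{\operatorname{dist}(z,\Gamma)}.$$

By (1), $q(x^jf)=0$ for $j<k-\deg D$. Thus $Y$ vanishes at infinity to order greater than $(1-\eta)k$. By Theorem 6(a), $|Y|=O(k^2)$ on $\{g=1/k\}$. The maximum principle, applied to $\log|Y|+(1-\eta)kg$, gives

$$|Y|\le Ck^2e^{-(1-\eta)kg}\quad\text{on }\{g\ge1/k\}. \tag{12}$$

Extend $\chi$ to the plane by

$$\tilde\chi(s+\mathrm iy)=\tau(y)\sum_{j=0}^3\chi^{(j)}(s)\frac{(\mathrm iy)^j}{j!},$$

where $\tau$ is smooth, supported in $(-1/2,1/2)$, and equal to 1 near 0. Then $\tilde\chi$ is supported in $|t|<1$, and $|\bar\partial\tilde\chi|\le C|y|^3$.

Let $h=(\tilde\chi P_iF^*)\circ\gamma_i^{-1}$, extended by zero. The Cauchy–Pompeiu formula and Fubini's theorem give

$$X=\int hf\,dq=-\frac1\pi\int_{\mathbf C}\bar\partial h(z)\,Y(z)\,dA(z).$$

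Since $P_iF^*$ is analytic, (10) gives $|\bar\partial h(\gamma_i(t))|\le C|y|^3e^{(1-\delta)kG(t)}$. Where $G\ge1/k$ we use (12) and $\delta-\eta\ge\delta/2$. Where $G<1/k$ we use $|Y|\le C/|y|$. This yields

$$|X|\le Ck^2\int_0^\infty y^3e^{-cky}\,dy+C\int_0^{C/k}y^2\,dy=O(k^{-2}).$$

This contradicts (11), and (8) is proved.

*Step 5: Conclusion.* Taking Laplacians in (8) shows that the normalized zero counting measures converge to $\omega_\Gamma$ as distributions. Their masses are at most 1, and $\omega_\Gamma$ has mass 1, so they converge weakly.

By (1),

$$\hat q(z)-R_k(z)=\frac1{Q_k(z)^2}\int\frac{Q_k(x)^2\,dq(x)}{z-x},$$

so the error on $K$ is $O(|Q_k|^{-2})$. Let $V\supset K$ be a bounded open set whose closure misses $\Gamma$. Factor $Q_k=S_kB_k$, where $S_k$ is monic and carries the zeros in $V$. Then $\deg S_k=o(k)$, and $k^{-1}\log|S_k|\to0$ in $L^1(V)$.

The harmonic functions $k^{-1}\log|B_k|$ therefore converge to $g$ in $L^1(V)$, hence uniformly on $K$. Given $\varepsilon>0$, for large $k$ the error is at most $e^{-k(2g-\varepsilon)}$ at all points of $K$ outside $\{|S_k|\le e^{-\varepsilon k/4}\}$. By Theorem 6(c), the capacity of this set tends to zero. □

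### Appendix 3.3: Proof of Theorems 2(b) and 4

Since $\sigma$ has support $\Omega$, every real measure on $\Omega$ of norm at most $\eta$ is a weak limit of measures $h\sigma$ with $\|h\|_{L^1(\sigma)}\le\eta$. So, to meet an open condition on finitely many moments, we may perturb by any real measure of small norm.

*Proof of Theorem 2(b)* The sets $\{h:\sigma(h=0)<1/M\}$ are open and dense, so a generic $h$ is nonzero $\sigma$-almost everywhere.

Let $\beta=1-\omega(E)/2$. For an integer $M\ge2$, let $O_M$ be the set of $h$ for which, at some even $n\ge M$, the measure $h\sigma$ has no quadrature of order $n$ with nodes in $\Omega$, norm at most $M$, and at most $(\beta-1/M)n$ nodes. The moment vectors of such quadratures form a compact set, so $O_M$ is open. It suffices to prove that it is dense.

Fix $h_0\in L^1(\sigma)$, $\eta>0$, and $0<\varepsilon<1/M$. There is a compact $Z\subset(-1,1)\setminus E$ with $\sigma(Z)=0$ and $\omega(Z)\ge1-\omega(E)-\varepsilon$. Cover it by a finite union $U\subset(-1,1)$ of open intervals with $\int_U|h_0|\,d\sigma\le\eta$. Choose $h_1$ within $2\eta$ of $h_0$ that vanishes exactly on $U$, and put $q_1=h_1\sigma$.

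Suppose that for infinitely many $n$ the measure $q_1+\eta T_{n-1}\omega$ has a quadrature $\nu_n$ of the kind just described. It suffices to reach a contradiction. Each $\nu_n$ has order $n-1$ for $q_1$. By Lemma 2, it has at least $(\omega(E\setminus U)/2-o(1))n$ nodes outside $\overline U$.

We count the nodes in $U$ by an argument in the spirit of Kadec's theorem on alternation points [9]. Put $\lambda=\nu_n-q_1$. Then $\lambda(T_m)=0$ for $m<n-1$, and $\lambda(T_{n-1})=\eta/2$. Write $z=(\zeta+\zeta^{-1})/2$ with $|\zeta|<1$, so that the Green function of $\Omega$ is $g=-\log|\zeta|$. The Chebyshev expansion of $1/(z-x)$ gives

$$\hat\lambda(z)=\frac{2\zeta^{n-1}}{\sqrt{z^2-1}}\,B_n(\zeta),\qquad B_n(\zeta)=\sum_{m\ge0}\lambda(T_{n-1+m})\zeta^m.$$

Here $B_n(0)=\eta/2$ and $|B_n(\zeta)|\le(M+\|q_1\|)/(1-|\zeta|)$. By the submean inequality, $\log|B_n|$ is bounded in $L^1$ of the unit disk. Hence $n^{-1}\log|\hat\lambda|\to-g$ in $L^1_{\rm loc}(\mathbf C)$.

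The function $\hat\lambda$ is meromorphic on the open set $(\mathbf C\setminus\Omega)\cup U$. Its poles are simple and are the nodes in $U$. For any smooth $\chi$ compactly supported in this open set, with $0\le\chi\le1$, the number of these nodes is at least

$$\sum_{\text{poles}}\chi-\sum_{\text{zeros}}\chi=-\frac1{2\pi}\int\log|\hat\lambda|\,\Delta\chi\,dA=(\omega(\chi)+o(1))n.$$

So it is at least $(\omega(U)-o(1))n$. The total number of nodes, divided by $n$, therefore has lower limit at least

$$\omega(U)+\tfrac12\omega(E\setminus U)=\tfrac12\omega(U)+\tfrac12\omega(E\cup U)\ge\beta-\varepsilon.$$

This exceeds $\beta-1/M$, a contradiction. □

*Proof of Theorem 4* Let $O'_M$ be the set of $h$ for which, at some $k\ge M$, the matrix $H_k(h\sigma)$ is nonsingular and $Q_k$ has more than $(1-\omega(E)-1/M)k$ zeros in $|z|>2$. When this matrix is nonsingular, $Q_k$ is unique up to scale, has degree $k$, and has zeros that depend continuously on the moments. So $O_M'$ is open. We show that it is dense.

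Fix $h_0$, $\eta>0$, and $\varepsilon>0$ with $2\varepsilon<\min(1/M,1-\omega(E))$. Approximate $h_0\sigma$ within $\eta$ in norm by $\psi\omega+\lambda$. Here $\psi$ is continuous and supported in finitely many intervals of total $\omega$-measure at most $\omega(E)+\varepsilon$, and $\lambda$ is supported on a compact set of Lebesgue measure zero.

Choose a polynomial $P$ with $\|P-\psi\|_\Omega\le\eta$, and let $\omega'$ be the Gauss quadrature of $\omega$ with $k+\deg P$ nodes. Obtain $\lambda'$ by moving the mass of $\lambda$ to the nearest points of a grid in $\theta=\arccos x$ of spacing $\eta/(2k(1+\|\lambda\|))$. It has $o(k)$ atoms.

For large $k$, the measure $\nu=\psi\omega'+\lambda'$ has at most $(\omega(E)+2\varepsilon)k$ atoms. Exactness of $\omega'$ and Theorem 5(a) give

$$|(h_0\sigma-\nu)(p)|\le4\eta\|p\|_\Omega\qquad\text{for real }p\text{ with }\deg p<2k.$$

Add atoms in $(2,3)$ until $\nu$ has exactly $k$, with weights so small that this bound holds with $5\eta$. Then $H_k(\nu)$ is nonsingular, and the zeros of its polynomial $Q_k$ are the atoms. By the Hahn–Banach theorem, the first $2k$ moments of $\nu-h_0\sigma$ are those of a real measure on $\Omega$ of norm at most $5\eta$. Hence $O'_M$ contains a point within $5\eta$ of $h_0$. □
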